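# A Representation Theorem for Tangentially Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A real function on an open subset of $\mathbb R^n$ is shown to be tangentially convex at every point if and only if it is the composition of a continuous convex function with a Gâteaux differentiable mapping into a Banach space. No continuity of the given function is assumed, and the convex function can always be the maximum functional on $C[0,1]$. This is an exact converse of the envelope theorem for equidifferentiable families. The mapping can be taken Fréchet differentiable precisely when the directional derivatives exist in the sense of Hadamard, which covers all locally Lipschitz Clarke regular functions. Applications are given to feasible sets of semi-infinite systems with an error bound, to differentiable approximation, and to singular sets.

**Keywords** Tangential convexity · Tangential subdifferential · Max function · Convex composite function · Clarke regularity · Envelope theorem

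**Mathematics Subject Classification (2020)** 26B25 · 26B40 · 49J52 · 90C34

## 1 Introduction

A function is tangentially convex when its one-sided directional derivatives are finite and depend convexly on the direction. The notion goes back to Pshenichnyi [16], and the name to Lemaréchal [11]. Convex functions and Gâteaux differentiable functions are the two basic examples, and J. E. Martínez-Legaz [13] showed that their mean value theorems are instances of a single theorem for tangentially convex functions. Further examples are obtained by composing a continuous convex function with a differentiable mapping. The most important of these are the maxima of equidifferentiable families, which are the subject of the envelope theorems of J. M. Danskin [5], Pshenichnyi [16], and P. Milgrom and I. Segal [15]; see [14] for recent work on max functions in the tangentially convex setting.

This paper proves that there are no other examples. If $f$ is tangentially convex at every point of an open set $U\subseteq\mathbb R^n$, then
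$$f(x)=\max_{0\le s\le 1}\varphi(x,s)\qquad\forall x\in U,$$
where $x\mapsto\varphi(x,\cdot)$ is a Gâteaux differentiable mapping of $U$ into $C[0,1]$. The mapping can be chosen Fréchet differentiable if and only if $f$ is, in addition, Hadamard directionally differentiable.

The closest earlier results concern much smaller classes. J. E. Spingarn [20] proved that a locally Lipschitz function is lower-$C^1$, that is, locally the maximum of a compact family with jointly continuous gradients, exactly when its generalized gradient is strictly submonotone. A. Daniilidis and P. Georgiev [3] identified this property with approximate convexity. R. T. Rockafellar [17] characterized lower-$C^2$ functions, A. Daniilidis and J. Malick [4] treated the intermediate Hölder classes, and J. Duda and L. Zajíček [6] treated semiconvex functions with a general modulus on superreflexive spaces. All these theorems start from a convexity inequality whose error is locally uniform with respect to the base point, and so they apply only to a proper subclass of the Clarke regular functions. Tangential convexity provides no such uniformity, and does not even imply continuity. As far as I know, the representation obtained here is new already for Clarke regular functions.

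The proof has two parts. For a Hadamard directionally differentiable $f$, it is classical that a differentiable minorant touches $f$ at any prescribed point [18, Proposition 8.5]. The difficulty is to make all these minorants equidifferentiable at every point, and it is overcome by selecting approximate subgradients coherently across scales. The second part shows that every tangentially convex function becomes Hadamard directionally differentiable after subtraction of a suitable Gâteaux differentiable function.

Section 2 fixes the terminology and recalls the envelope theorem. Section 3 carries out the two parts of the proof and combines them in Theorem 11, the main result. Section 4 gives applications to Lipschitz and Clarke regular functions, semi-infinite inequality systems, differentiable approximation, and singular sets.

## 2 Preliminaries

Throughout, $U$ is a nonempty open subset of $\mathbb R^n$, $B(x;r)$ is the closed Euclidean ball with center $x$ and radius $r$, and $\mu$ is Lebesgue measure. Smooth means $C^\infty$, Gâteaux derivatives are linear by definition, and the distance to the empty set is $+\infty$.

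**Definition 1** A function $f:U\to\mathbb R$ is *tangentially convex on $U$* if, for each $x\in U$,
$$f'(x,d):=\lim_{t\to0^+}\frac{f(x+td)-f(x)}{t}$$
defines a finite convex function of $d\in\mathbb R^n$. Its *tangential subdifferential* at $x$ is
$$\partial_Tf(x):=\{x^*\in\mathbb R^n:\langle x^*,d\rangle\le f'(x,d)\ \ \forall d\in\mathbb R^n\}.$$

This set is nonempty, compact and convex, and its support function is $f'(x,\cdot)$. We write
$$f_x(y):=f(x)+f'(x,y-x),\qquad M_x:=\max\{\|x^*\|:x^*\in\partial_Tf(x)\}.$$
The function $f_x$ is convex and $M_x$-Lipschitz on $\mathbb R^n$.

**Definition 2** A tangentially convex function $f:U\to\mathbb R$ is *Hadamard tangentially convex* if, for each $x\in U$,
$$f(y)-f_x(y)=o(\|y-x\|)\qquad\text{as }y\to x.\tag{1}$$

In $\mathbb R^n$, condition (1) says that the directional derivatives at $x$ exist in the sense of Hadamard. It implies continuity, and it is automatic when $f$ is locally Lipschitz [19]. In particular, it holds for Clarke regular functions, that is, locally Lipschitz functions whose directional derivatives exist and agree with Clarke's generalized ones [2].

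**Definition 3** Let $S$ be a compact metric space, and let $C(S)$ carry the supremum norm. A function $\varphi:U\times S\to\mathbb R$ is a *Gâteaux family* (a *Fréchet family*) if $x\mapsto\varphi(x,\cdot)$ maps $U$ into $C(S)$ and is Gâteaux (Fréchet, respectively) differentiable at every point.

Explicitly, $\varphi$ is a Fréchet family when it is continuous in $s$, differentiable in $x$, and, for each $x\in U$,
$$\sup_{s\in S}|\varphi(y,s)-\varphi(x,s)-\langle\nabla\varphi(x,s),y-x\rangle|=o(\|y-x\|)\qquad\text{as }y\to x.$$
Here $\nabla$ refers to the first variable. The continuity of $\nabla\varphi(x,\cdot)$ is then automatic, because its components are uniform limits of difference quotients. For a Gâteaux family, the estimate is only required along each line through $x$.

The following form of the envelope theorem is well known.

**Proposition 4** *Let $Y$ be a Banach space, $G:Y\to\mathbb R$ be continuous and convex, and $\Phi:U\to Y$ be Gâteaux (Fréchet) differentiable. Then $G\circ\Phi$ is tangentially convex (Hadamard tangentially convex, respectively). In particular, this applies to $f=\max_{s\in S}\varphi(\cdot,s)$ for a Gâteaux (Fréchet) family $\varphi$, and then*
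$$\partial_Tf(x)=\operatorname{conv}\{\nabla\varphi(x,s):\varphi(x,s)=f(x)\}.\tag{2}$$

*Proof* The function $y\mapsto G(\Phi(x)+\Phi'(x)(y-x))$ is finite and convex on $\mathbb R^n$, hence Hadamard tangentially convex. Since $G$ is locally Lipschitz, this function differs from $G\circ\Phi$ by $o(\|y-x\|)$. The estimate holds along lines through $x$ in the Gâteaux case, and without restriction in the Fréchet case. Formula (2) follows from the subdifferential formula for the maximum of a compact family of affine functions. □

We shall also use a standard consequence of the existence of smooth partitions of unity. If $u$ and $\gamma>0$ are continuous functions on an open set, then there is a smooth function $w$ on that set with $|u-w|\le\gamma$.

## 3 A Representation Theorem

We begin with a selection lemma. It picks one point from each member of a sequence of convex sets, so that the points are almost constant on every stretch of indices along which the sets are almost nested. The proof borrows the device of averaging over random partitions, used by J. R. Lee and A. Naor [10] for Lipschitz extension. For the general theory of Lipschitz selections, see [8].

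**Lemma 5** *Let $P_0,P_1,\dots$ be nonempty compact convex subsets of $\mathbb R^n$. For $i\le j$, let $e(i,j)$ be the least $\eta\ge0$ such that $P_l\subseteq P_k+B(0;\eta)$ whenever $i\le k\le l\le j$. Then there are points $p_j\in P_j$ such that, for all $i<j$ and all integers $m\ge0$,*
$$\|p_i-p_j\|\le 12\cdot2^{-m}+2^{m+2}\,e(i,j)\operatorname{diam}(P_i\cup P_j).\tag{3}$$

*Proof* By compactness and a diagonal argument, it suffices to treat finitely many sets $P_0,\dots,P_N$. The quantity $e(i,j)$ does not decrease when the interval $[i,j]$ is enlarged, and $e(i,l)\le e(i,j)+e(j,l)$ for $i\le j\le l$.

Fix $\lambda>0$. Put $t_0:=0$, and let $t_{k+1}$ be the least $j>t_k$ with $e(t_k,j)\ge\lambda$, as long as there is one. Given $\tau\in\,]0,1[$, let $u_k$ be the least $j>t_k$ with $e(t_k,j)>\tau\lambda$, if there is one. Thus $t_k<u_k\le t_{k+1}$ whenever $t_{k+1}$ exists. Divide $\{0,\dots,N\}$ into blocks of consecutive indices by starting a new block at each $u_k$, and at each $j$ with $e(j-1,j)\ge\lambda$. This partition has two properties.

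(A) *If $i\le j$ lie in the same block, then $e(i,j)\le3\lambda$.* Indeed, $]i,j]$ contains at most one of the $t_k$. If it contains none, then $e(i,j)<\lambda$. If it contains $t_k$, then each of $e(i,t_k-1)$, $e(t_k-1,t_k)$ and $e(t_k,j)$ is less than $\lambda$.

(B) *The set of those $\tau$ for which two given indices $i<j$ lie in different blocks has measure at most $2e(i,j)/\lambda$.* We may assume that $e(i,j)<\lambda$. Then $]i,j]$ contains at most one of the $t_k$, and $i$ and $j$ are separated only if some $u_k$ lies in $]i,j]$. There are two possibilities. If $t_k$ is the last of $t_0,t_1,\dots$ not exceeding $i$, then $e(t_k,i)\le\tau\lambda<e(t_k,j)$. If $t_k\in\,]i,j]$, then $\tau\lambda<e(t_k,j)\le e(i,j)$. Each possibility confines $\tau$ to an interval of length at most $e(i,j)/\lambda$.

For fixed $\tau$, let $\Pi_m$ be the common refinement of the partitions corresponding to $\lambda=1,2^{-1},\dots,2^{-m}$. Let $s_m(j)$ be the last index in the block of $\Pi_m$ that contains $j$. Then $j\le s_{m+1}(j)\le s_m(j)$, and (A) gives $e(j,s_m(j))\le3\cdot2^{-m}$. Let $q_0(j)$ be the point of $P_{s_0(j)}$ nearest to the origin, and $q_{m+1}(j)$ the point of $P_{s_{m+1}(j)}$ nearest to $q_m(j)$. We have
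$$\|q_{m+1}(j)-q_m(j)\|\le3\cdot2^{-m},\qquad\operatorname{dist}(q_m(j),P_j)\le3\cdot2^{-m}.$$
Hence $q_m(j)$ converges to a point $q(j)\in P_j$, and $\|q(j)-q_m(j)\|\le6\cdot2^{-m}$.

If $i$ and $j$ lie in the same block of $\Pi_m$, then $q_m(i)=q_m(j)$, so $\|q(i)-q(j)\|\le12\cdot2^{-m}$. By (B), this happens for all $\tau$ outside a set of measure at most $2^{m+2}e(i,j)$. Each $q_m(j)$ is a step function of $\tau$, so $q(j)$ is measurable. The points $p_j:=\int_0^1q(j)\,d\tau$ belong to $P_j$ and satisfy (3). □

The lemma will be applied to sets of approximate subgradients. Let $f$ be Hadamard tangentially convex on $U$, and let $B(x_0;2r_0)\subseteq U$ with $r_0>0$. Put
$$r_j:=4^{-j}r_0,\qquad Z:=B(x_0;r_2),\qquad\omega(z,r):=\max_{\|v\|\le r}|f(z+v)-f(z)|$$
for $j\ge0$, $z\in Z$ and $0<r\le r_0$.

**Lemma 6** *In this situation, one can associate with each $z\in Z$ vectors $p_j\in\mathbb R^n$ and numbers $b_j\ge0$, $j\ge0$, so that the following statements hold.*

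*(a) $f(z+v)\ge f(z)+\langle p_j,v\rangle-b_j$ whenever $\|v\|\le r_j$.*

*(b) $r_j\|p_j\|+b_j\le7\omega(z,r_j)+r_j$.*

*(c) For each $x\in Z$ and $\epsilon\in\,]0,1[$ there is $\delta\in\,]0,r_0]$ such that, for every $z\in Z$,*
$$\omega(z,r)\le(M_x+1)r,\qquad b_j\le\epsilon r_j,\qquad\|p_i-p_j\|\le\epsilon$$
*whenever the radii $r$, $r_i$, $r_j$ involved belong to $]\epsilon\|z-x\|,\delta[$.*

*Proof* Fix $z\in Z$. Let $c_j$ be the greatest convex minorant of $f$ on $B(z;r_j)$, and set
$$a_j:=\sup_{B(z;r_j)}(f-c_j),\qquad b_j:=a_j+\sqrt{r_ja_j},$$
$$P_j:=\{p\in\mathbb R^n:f(z+v)\ge f(z)+\langle p,v\rangle-b_j\ \ \forall v\in B(0;r_j)\}.$$
The sequence $(a_j)$ is nonincreasing. Since $a_j\le2\omega(z,r_j)$, we have $b_j\le3\omega(z,r_j)+r_j/2$. The closed convex set $P_j$ is nonempty, because it contains the subgradients of $c_j$ at $z$. Each $p\in P_j$ satisfies $r_j\|p\|\le\omega(z,r_j)+b_j$, and hence the inequality in (b). Choose $p_j\in P_j$ by Lemma 5. Then (a) and (b) hold.

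To prove (c), put $R:=7M_x+8$. Choose an integer $m\ge 0$ with $12\cdot2^{-m}\le\epsilon/2$, and then $\eta\in\,]0,\epsilon/2]$ with $2^{m+5}\eta R\le\epsilon/2$. If $r>\epsilon\|z-x\|$, then $B(z;r)\subseteq B(x;(1+1/\epsilon)r)$. By (1), there is therefore $\delta\in\,]0,r_0]$ such that
$$|f-f_x|\le\tfrac12\eta^2r\ \text{ on }B(z;r)\qquad\text{whenever }z\in Z\text{ and }\epsilon\|z-x\|<r<\delta.\tag{4}$$
This gives the bound on $\omega(z,r)$.

Fix $z$, and consider the interval of indices $J:=\{j:\epsilon\|z-x\|<r_j<\delta\}$. For $j\in J$, the bound on $\omega$ yields $P_j\subseteq B(0;R)$. Since $f_x$ is convex, (4) also yields $a_j\le\eta^2r_j$, and thus
$$b_j\le2\sqrt{r_ja_j}\le2\eta r_j\le\epsilon r_j.\tag{5}$$
We claim that
$$P_j\subseteq P_i+B(0;4\eta)\qquad\text{for all }i<j\text{ in }J.\tag{6}$$

Let $p\in P_j$. Suppose that $r_j<r:=\|v\|\le r_i$, and put $w:=(r_j/r)v$. Using the convexity of $f_x$, (4) for the radii $r$ and $r_j$, and (5), we obtain
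$$\begin{aligned}f(z+v)-f(z)&\ge\frac r{r_j}\big(f_x(z+w)-f_x(z)\big)-\eta^2r\\&\ge\frac r{r_j}\big(\langle p,w\rangle-b_j-\eta^2r_j\big)-\eta^2r\ \ge\ \langle p,v\rangle-4\eta\|v\|.\end{aligned}$$
Together with the definition of $P_j$, this shows that
$$c_i(z+v)\ge f(z)-a_i-b_j+\langle p,v\rangle-4\eta\|v\|\qquad\forall v\in B(0;r_i).$$
The right hand side is a finite concave function on $\mathbb R^n$. By the Hahn–Banach sandwich theorem, some affine function $\alpha+\langle q,\cdot\rangle$ majorizes it on $\mathbb R^n$ and minorizes $c_i(z+\cdot)$ on $B(0;r_i)$. The first property gives $\|q-p\|\le4\eta$ and $\alpha\ge f(z)-a_i-b_j$. As $r_i\ge4r_j$ and $a_i\ge a_j$, (5) implies
$$a_i+b_j\le a_i+\sqrt{r_ia_i}=b_i.$$
The second property now gives $q\in P_i$, which proves (6).

Thus $e(i,j)\le4\eta$ for $i<j$ in $J$, and (3) yields $\|p_i-p_j\|\le12\cdot2^{-m}+2^{m+5}\eta R\le\epsilon$. □

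Gluing the affine minorants of Lemma 6 along annuli centered at $z$ settles the Hadamard case.

**Proposition 7** *If $f$ is Hadamard tangentially convex on $U$, then there is a Fréchet family $\varphi:U\times[0,1]\to\mathbb R$ such that $f=\max_s\varphi(\cdot,s)$ and each $\varphi(\cdot,s)$ is of class $C^1$. If $f$ is locally Lipschitz, then $\nabla\varphi$ can also be taken locally bounded on $U\times[0,1]$.*

*Proof* We first represent $f$ on the interior $V$ of the ball $Z$ of Lemma 6, with a compact metric space of parameters.

*Step 1: the family.* Let $S$ be the closure, in the product $Z\times\prod_{j\ge0}(\mathbb R^n\times[0,+\infty[)$, of the set of all $s=(z,(p_j,b_j)_{j\ge0})$ furnished by Lemma 6. By (b), $S$ is compact and metrizable. Statements (a), (b) and (c) remain true for all $s\in S$, because $f$ and $\omega(\cdot,r)$ are continuous and the restriction on the radii in (c) is an open condition on $z$.

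Take a smooth function $\chi:\mathbb R^n\to[0,1]$ with $\chi(v)=1$ for $\|v\|\le1/4$ and $\chi(v)=0$ for $\|v\|\ge1$. Put
$$\theta_j(v):=\chi(v/r_j)-\chi(v/r_{j+1}).$$
These functions are nonnegative, and $\sum_j\theta_j(v)=1$ for $0<\|v\|\le r_1$. The products $r_j\|\nabla\theta_j\|$ are bounded independently of $j$. Both $\theta_j(v)$ and $\nabla\theta_j(v)$ vanish unless
$$\|v\|<r_j<16\|v\|,\tag{7}$$
which holds for at most two indices. For $y\in\mathbb R^n$ and $s\in S$, define
$$\varphi(y,s):=f(z)+\sum_{j\ge0}\theta_j(y-z)\big(\langle p_j,y-z\rangle-b_j\big).\tag{8}$$
By (b), the $j$th term is bounded by $7\omega(z,r_j)+r_j$, which tends to $0$ uniformly in $z$. At most two terms are nonzero at any point, so the series converges uniformly and $\varphi$ is continuous. By (a), $\varphi(y,s)\le f(y)$ for $y\in Z$, with equality at $y=z$. Hence $f=\max_{s\in S}\varphi(\cdot,s)$ on $Z$.

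*Step 2: equidifferentiability.* Fix $x\in V$. The letter $K$ will denote constants depending only on $\chi$ and $M_x$. Given $\epsilon\in\,]0,1/2[$, we shall find $\delta'>0$ such that, for each $s\in S$, some vector $p$ satisfies
$$|\varphi(y,s)-\varphi(x,s)-\langle p,y-x\rangle|\le K\epsilon\|y-x\|\qquad\forall y\in B(x;\delta').\tag{9}$$
Take $\delta$ from (c), and write $t:=\|z-x\|$.

Suppose first that $t>\delta/32$. On $B(x;\delta/64)$, only the finitely many terms of (8) with $r_j>\delta/64$ occur, and their coefficients are bounded on $S$. The second derivatives of $\varphi(\cdot,s)$ on this ball are therefore bounded uniformly for all such $s$. Thus (9) holds with $p=\nabla\varphi(x,s)$ and some $\delta'\le\delta/64$ independent of $s$.

Suppose now that $t\le\delta/32$. Let $k$ be the index with $\delta/4\le r_k<\delta$, and put $p:=p_k$. Since $r_k>\epsilon t$, (b) and (c) give $\|p\|\le K$. Set
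$$\psi(y):=\varphi(y,s)-f(z)-\langle p,y-z\rangle.$$
For $0<\|y-z\|\le r_1$, we have
$$\psi(y)=\sum_j\theta_j(y-z)\big(\langle p_j-p,y-z\rangle-b_j\big).$$
If $y\ne z$ and $\epsilon t\le\|y-z\|\le\delta/16$, then (7) shows that every index contributing to $\psi(y)$ or $\nabla\psi(y)$ satisfies $\epsilon t<r_j<\delta$. For such $y$, (c) gives
$$|\psi(y)|\le K\epsilon\|y-z\|,\qquad\|\nabla\psi(y)\|\le K\epsilon.\tag{10}$$
If instead $\|y-z\|<\epsilon t$, only indices with $r_j<16\epsilon t$ contribute to (8). Using (b), and then (c) with $r=16\epsilon t$, we get
$$|\psi(y)|\le7\omega(z,16\epsilon t)+16\epsilon t+\|p\|\epsilon t\le K\epsilon t.$$
Consequently,
$$|\psi(y)|\le K\epsilon(\|y-z\|+t)\qquad\forall y\in B(z;\delta/16).\tag{11}$$

Let $y\in B(x;\delta/32)$, a ball contained in $B(z;\delta/16)$. The left hand side of (9) equals $|\psi(y)-\psi(x)|$. If $\|y-x\|\ge t/2$, the required bound follows from (11), applied at $y$ and at $x$. Otherwise, the segment $[x,y]$ stays at distance at least $t/2>\epsilon t$ from $z$, and the bound follows from the gradient estimate in (10) and the mean value theorem. This proves (9).

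For fixed $s$, the vectors in (9) corresponding to two values $\epsilon$ and $\epsilon'$ differ by at most $K(\epsilon+\epsilon')$. They therefore converge as $\epsilon\to0^+$, and (9) remains valid, with $2K$ in place of $K$, when $p$ is replaced by the limit. Hence the limit is $\nabla\varphi(x,s)$, and $\varphi$ is a Fréchet family on $V\times S$.

The function $\varphi(\cdot,s)$ is smooth away from $z$. If $z\in V$, then (10) with $x=z$ shows that its gradient is continuous at $z$ too. If $f$ is $L$-Lipschitz on $B(x_0;2r_0)$, then (b) gives $\|p_j\|+b_j/r_j\le7L+1$, and differentiation of (8) shows that $\nabla\varphi$ is bounded on $V\times S$.

*Step 3: globalization.* Take a countable, locally finite, smooth partition of unity $(\kappa_i)$ on $U$ such that the support of $\kappa_i$ lies in an open ball $V_i$ on which a family $\varphi_i:V_i\times S_i\to\mathbb R$ has been constructed as above. For $s=(s_i)$ in the compact metrizable space $S:=\prod_iS_i$, put
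$$\tilde\varphi(x,s):=\sum_i\kappa_i(x)\varphi_i(x,s_i).$$
This is a Fréchet family. Since the $s_i$ vary independently, its maximum over $S$ is $\sum_i\kappa_if=f$.

Let $\sigma$ be a continuous mapping of the Cantor set onto $S$. For $u\in C(S)$, let $Au\in C[0,1]$ be the extension of $u\circ\sigma$ that is affine on each complementary interval. Then $A$ is a bounded linear operator and $\max Au=\max u$. Thus $\varphi(x,\cdot):=A\tilde\varphi(x,\cdot)$ is a Fréchet family with maximum $f$. Each of its members is a convex combination of two members of $\tilde\varphi$, so the remaining assertions are preserved. □

We turn to arbitrary tangentially convex functions. Such a function $f$ is continuous along lines, and so it is Borel measurable by Lebesgue's theorem on separately continuous functions [9]. The substitution $y=x+rd$ and the dominated convergence theorem give, for each $x\in U$,
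$$\int_{B(x;r)}\min\{r,|f-f_x|\}\,d\mu=o(r^{n+1})\qquad\text{as }r\to0^+.\tag{12}$$
In particular, for each $\epsilon>0$,
$$\mu\{y\in B(x;r):|f(y)-f_x(y)|>\epsilon r\}=o(r^n).\tag{13}$$
The next lemma adapts a classical argument on approximately differentiable functions [7, 3.1.8].

**Lemma 8** *If $f$ is tangentially convex on $U$, then $U$ is the union of an increasing sequence $(E_k)_{k\ge1}$ of closed subsets of $\mathbb R^n$ such that every $x\in E_k$ satisfies $B(x;1/k)\subseteq U$, $M_x\le2k$, and*
$$f(y)-f_x(y)=o(\|y-x\|)\qquad\text{as }y\to x,\ y\in E_k.\tag{14}$$

*Proof* Let $E_k$ consist of the points $x$ such that $\operatorname{dist}(x,\mathbb R^n\setminus U)\ge2/k$ and
$$\mu\{w\in B(x;r):|f(w)-f(x)|>kr\}\le5^{-n}\mu(B(x;r))\qquad\forall r\in\,]0,1/k].\tag{15}$$
These sets increase with $k$, and (13) with $\epsilon=1$ shows that they cover $U$.

We prove (14) for every $x\in U$. Fix $\epsilon\in\,]0,1[$, and let $y\in E_k$ with $t:=\|y-x\|>0$ small. By (15), the inequality $|f(w)-f(y)|\le k\epsilon t$ holds on a proportion at least $1-5^{-n}$ of the ball $B(y;\epsilon t)\subseteq B(x;2t)$. By (13), the inequality $|f(w)-f_x(w)|\le\epsilon t$ holds on that ball outside a set of measure $o(t^n)$. For small $t$, some $w$ in the ball satisfies both, and then
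$$|f(y)-f_x(y)|\le(k+1+M_x)\epsilon t.$$

Suppose next that $x_i\in E_k$ and $x_i\to x$. Then $\operatorname{dist}(x,\mathbb R^n\setminus U)\ge2/k$, and $f(x_i)\to f(x)$ by what has just been proved. By Fatou's lemma, (15) passes to the limit. Hence $E_k$ is closed.

Finally, suppose that $x\in E_k$ and that some $x^*\in\partial_Tf(x)$ has $\|x^*\|>2k$. Every $d$ in the ball $B\big(\tfrac34x^*/\|x^*\|;\tfrac14\big)\subseteq B(0;1)$ then satisfies $f'(x,d)>k$, so $f(x+rd)-f(x)>kr$ for all small $r$. Fatou's lemma and (15) give $4^{-n}\le5^{-n}$, a contradiction. □

The following extension lemma is in the spirit of the theorem of V. Aversa, M. Laczkovich and D. Preiss [1] on extending differentiable functions from closed sets. Here the prescribed first order expansions are nonlinear, and $f$ itself is used to construct the extension.

**Lemma 9** *In the situation of Lemma 8, for each $k$ there is a continuous function $u_k:\mathbb R^n\to\mathbb R$ that agrees with $f$ on $E_k$, is smooth outside $E_k$, and satisfies, for every $x\in E_k$,*
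$$u_k(y)-f_x(y)=o(\|y-x\|)\qquad\text{as }y\to x.\tag{16}$$

*Proof* We may assume that $E:=E_k$ is nonempty. For $y\notin E$, put $\rho(y):=\operatorname{dist}(y,E)$ and choose a point $\pi(y)\in E$ nearest to $y$.

We first define a possibly discontinuous function $c$ outside $E$. If $\rho(y)>1/k$, set $c(y):=0$. Otherwise, the ball $D_y:=B(\pi(y);\rho(y))$ contains $y$ and lies in $U$. Among the $2k$-Lipschitz functions $\ell$ on $D_y$ with $\ell(\pi(y))=f(\pi(y))$, choose a minimizer $\ell_y$ of
$$I_y(\ell):=\int_{D_y}\min\{\rho(y),|f-\ell|\}\,d\mu.$$
One exists by the Arzelà–Ascoli theorem. Set $c(y):=\ell_y(y)$.

Fix $x\in E$, let $y\notin E$ tend to $x$, and write $t:=\|y-x\|$. Then $\rho(y)\le t$, $\|\pi(y)-x\|\le2t$, and $D_y\subseteq B(x;3t)$. The function
$$\ell:=f_x+f(\pi(y))-f_x(\pi(y))$$
is admissible in the minimization, since $M_x\le2k$. By (14), it differs from $f_x$ by a constant that is $o(t)$. Hence (12) gives $I_y(\ell)=o(t^{n+1})$, and so
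$$\int_{D_y}\min\{\rho(y),|\ell_y-\ell|\}\,d\mu\le I_y(\ell_y)+I_y(\ell)\le2I_y(\ell)=o(t^{n+1}).\tag{17}$$

Put $\Delta:=|\ell_y(y)-\ell(y)|$. The function $\ell_y-\ell$ is $4k$-Lipschitz and vanishes at $\pi(y)$, so $\Delta\le4k\rho(y)$. Moreover, $|\ell_y-\ell|\ge\Delta/2$ on $D_y\cap B(y;\Delta/(8k))$, and this set contains a ball of radius $\Delta/(16k)$. On that ball, the integrand in (17) is at least $\Delta/(4k)$. It follows that $\Delta^{n+1}=o(t^{n+1})$. We have thus proved that
$$c(y)-f_x(y)=o(\|y-x\|)\qquad\text{as }y\to x,\ y\notin E.\tag{18}$$

Now take a locally finite smooth partition of unity $(\kappa_i)$ on $\mathbb R^n\setminus E$ such that each $\kappa_i$ is supported in a ball with center $y_i\notin E$ and radius $\min\{\rho(y_i)/2,\rho(y_i)^2\}$. Define $u_k:=\sum_ic(y_i)\kappa_i$ outside $E$, and $u_k:=f$ on $E$. If $x\in E$ and $\kappa_i(y)\neq0$, then $\rho(y_i)\le2\rho(y)\le2\|y-x\|$, so $\|y_i-y\|\le4\|y-x\|^2$. As $f_x$ is Lipschitz, (18) yields (16) for $y\notin E$. For $y\in E$, (16) is (14). Continuity at the points of $E$ follows from (16). □

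**Proposition 10** *Every tangentially convex function $f$ on $U$ can be written on $U$ as $f=g+h$, where $g$ is Gâteaux differentiable on $U$, and $h$ is continuous on $\mathbb R^n$ and Hadamard tangentially convex on $U$.*

*Proof* Take $E_j$ and $u_j$ from Lemmas 8 and 9, and put $E_0:=\emptyset$. For $j\ge1$, choose a smooth function $w_j$ on $\mathbb R^n\setminus E_{j-1}$ with
$$|u_j-w_j|\le2^{-j}\min\{1,\operatorname{dist}(\cdot,E_{j-1})^2\}.$$
Let $v_j:=u_j-w_j$ outside $E_{j-1}$, and $v_j:=0$ on $E_{j-1}$. Each $v_j$ is continuous on $\mathbb R^n$, and so is $h:=\sum_jv_j$.

Given $x\in U$, let $k$ be the least index with $x\in E_k$. The functions $v_j$ with $j<k$ are smooth near $x$. Near $x$ we also have $v_k=u_k-w_k$, with $w_k$ smooth. For $j>k$, the point $x$ belongs to $E_{j-1}$, so $\sum_{j>k}|v_j(y)|\le\|y-x\|^2$. By (16), there is therefore $q\in\mathbb R^n$ such that
$$h(y)=h(x)+f'(x,y-x)+\langle q,y-x\rangle+o(\|y-x\|).$$
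Thus $h$ is Hadamard tangentially convex on $U$. The function $g:=f-h$ satisfies $g'(x,d)=-\langle q,d\rangle$ for every $d$, so it is Gâteaux differentiable at $x$. □

We can now state the main result.

**Theorem 11** *Let $U\subseteq\mathbb R^n$ be open and $f:U\to\mathbb R$. The following statements are equivalent.*

*(i) The function $f$ is tangentially convex on $U$.*

*(ii) There are a Gâteaux differentiable function $g:U\to\mathbb R$ and a Fréchet family $\psi:U\times[0,1]\to\mathbb R$ such that $f=g+\max_s\psi(\cdot,s)$.*

*(iii) There is a Gâteaux family $\varphi:U\times[0,1]\to\mathbb R$ such that $f=\max_s\varphi(\cdot,s)$.*

*(iv) There are a Banach space $Y$, a Gâteaux differentiable mapping $\Phi:U\to Y$, and a continuous convex function $G:Y\to\mathbb R$ such that $f=G\circ\Phi$.*

*In (iii), the tangential subdifferential of $f$ is given by (2). Moreover, $f$ is Hadamard tangentially convex if and only if (iii), or equivalently (iv), holds with "Fréchet" in place of "Gâteaux".*

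*Proof* To deduce (ii) from (i), apply Proposition 7 to the function $h$ of Proposition 10. If (ii) holds, then (iii) holds with $\varphi(x,s):=g(x)+\psi(x,s)$. Statement (iii) is the case $Y=C[0,1]$, $G=\max$ of (iv). Proposition 4 gives both the implication (iv) ⇒ (i) and formula (2). The last assertion follows from Propositions 7 and 4. □

It is observed in [13] that sums of convex functions, or more generally of Clarke regular functions, with Gâteaux differentiable ones are tangentially convex. The next example shows that such sums do not exhaust the class. Since lower-$C^1$ functions are Clarke regular, it also shows that $\nabla\psi$ cannot be required to be jointly continuous in (ii).

**Example 12** Let $f:\mathbb R\to\mathbb R$ vanish outside $]0,1[$, and let
$$f(x):=k(k+1)\Big(x-\frac1{k+1}\Big)\Big(\frac1k-x\Big)\qquad\text{for }x\in\Big[\frac1{k+1},\frac1k\Big],\ k\ge1.$$
Then $0\le f(x)\le x^2$, and $f$ is $1$-Lipschitz and tangentially convex, with $\partial_Tf(0)=\{0\}$ and $\partial_Tf(1/k)=[-1,1]$ for $k\ge2$. Suppose that $f=g+h$, with $g$ differentiable and $h$ Clarke regular. The generalized gradient of $h$ would be a singleton at $0$ and an interval of length $2$ at each $1/k$, $k\ge2$. This contradicts its upper semicontinuity [2].

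## 4 Some Applications

The first application concerns Lipschitz functions. Spingarn's theorem [20] describes the maxima of compact $C^1$ families with jointly continuous gradients. When joint continuity is weakened to equidifferentiability and local boundedness of the gradients, one obtains exactly the locally Lipschitz tangentially convex functions.

**Corollary 13** *For $f:U\to\mathbb R$, the following statements are equivalent.*

*(i) The function $f$ is tangentially convex, and $\partial_Tf$ is locally bounded.*

*(ii) The function $f$ is tangentially convex and locally Lipschitz.*

*(iii) One has $f=\max_s\varphi(\cdot,s)$ for a Fréchet family $\varphi:U\times[0,1]\to\mathbb R$ such that $\nabla\varphi$ is locally bounded and each $\varphi(\cdot,s)$ is of class $C^1$.*

*In particular, (iii) holds for every Clarke regular function on $U$.*

*Proof* The restriction of a tangentially convex function to a segment in $U$ is continuous. By the mean value theorem [13, Corollary 5], its average slope is a tangential subgradient of the restriction at an intermediate point. Hence (i) implies (ii). Proposition 7 shows that (ii) implies (iii), and Proposition 4 shows that (iii) implies (i). □

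There is a parallel statement for sets. For a closed set $C\subseteq\mathbb R^n$ and $x\in C$, let $T_C(x)$ be the contingent cone, which consists of all limits of sequences $(x_i-x)/t_i$ with $x_i\in C$ and $t_i\to0^+$. The set $C$ is *derivable* at $x$ if $\operatorname{dist}(x+td,C)=o(t)$ as $t\to0^+$ for each $d\in T_C(x)$. Clarke regular sets are derivable and have convex contingent cones [18, Chapter 6], so the following result applies to all of them.

**Proposition 14** *For a nonempty closed set $C\subseteq\mathbb R^n$, the following statements are equivalent.*

*(i) At each $x\in C$, the set $C$ is derivable and $T_C(x)$ is convex.*

*(ii) There is a Fréchet family $\varphi:\mathbb R^n\times[0,1]\to\mathbb R$ such that $C=\{x:\varphi(x,s)\le0\ \ \forall s\in[0,1]\}$ and*
$$\operatorname{dist}(x,C)\le\max\{0,\max_s\varphi(x,s)\}\qquad\forall x\in\mathbb R^n.$$

*For any such family and any $x\in C$,*
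$$T_C(x)=\{d\in\mathbb R^n:\langle\nabla\varphi(x,s),d\rangle\le0\ \text{ whenever }\varphi(x,s)=0\}.\tag{19}$$

*Proof* Assume (i), and put $\rho:=\operatorname{dist}(\cdot,C)$. For $x\in C$, derivability gives
$$\rho'(x,d)=\lim_{t\to0^+}\operatorname{dist}\big(d,(C-x)/t\big)=\operatorname{dist}(d,T_C(x)),$$
which is convex in $d$. Since $\rho$ is Lipschitz, it satisfies (1) at $x$. Let $f$ vanish on $C$ and be smooth outside $C$, with $|f-2\rho|\le\min\{\rho,\rho^2\}$. Then $f\ge\rho$, and $f$ is Hadamard tangentially convex on $\mathbb R^n$. Proposition 7 yields (ii).

Assume (ii). By Proposition 4, $F:=\max\{0,\max_s\varphi(\cdot,s)\}$ is Hadamard tangentially convex. Let $x\in C$. As $F$ vanishes on $C$, (1) gives $F'(x,d)=0$ for $d\in T_C(x)$. Conversely, if $F'(x,d)\le0$, the error bound gives $\operatorname{dist}(x+td,C)=o(t)$. Hence $C$ is derivable at $x$, and $T_C(x)=\{d:F'(x,d)\le0\}$ is convex. Formula (19) follows from (2) after the zero function is adjoined to the family. □

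The last two applications use Proposition 10 to dispense with continuity assumptions. A tangentially convex function need not be locally bounded, so it cannot in general be approximated by direct mollification.

**Proposition 15** *If $f$ is tangentially convex on $U$, then there are Gâteaux differentiable functions $g_k$ on $U$ such that $g_k\to f$ uniformly on bounded subsets of $U$ and, for every $x\in U$, the sequence $\nabla g_k(x)$ converges to an element of $\partial_Tf(x)$.*

*Proof* Write $f=g+h$ as in Proposition 10, and let $\kappa$ be a smooth probability density supported in $B(0;1)$. Define
$$h_k(x):=\int h(x+v/k)\kappa(v)\,dv,\qquad g_k:=g+h_k.$$
The uniform convergence follows from the continuity of $h$ on $\mathbb R^n$. For $x\in U$, condition (1) for $h$ and integration by parts give
$$\nabla h_k(x)=-\int k\big(h(x+v/k)-h(x)\big)\nabla\kappa(v)\,dv\ \longrightarrow\ \int\nabla_vh'(x,v)\,\kappa(v)\,dv.$$
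Therefore $\nabla g_k(x)\to\int\nabla_vf'(x,v)\,\kappa(v)\,dv$. This limit belongs to $\partial_Tf(x)$, because $\nabla_vf'(x,v)$ does for almost every $v$. □

Results like the next one were obtained by L. Zajíček [21] for Clarke regular functions and in terms of Hadamard directional derivatives, and by H. Luiro [12] for directionally differentiable Lipschitz functions. The covering argument below is the usual one. What Proposition 10 adds is that ordinary directional derivatives suffice.

**Proposition 16** *Let $f$ be tangentially convex on $U$, and let $1\le m\le n$. Then $\Sigma_m:=\{x\in U:\dim\partial_Tf(x)\ge m\}$ can be covered by countably many graphs of Lipschitz mappings over subspaces of dimension $n-m$. In particular, $f$ is Gâteaux differentiable outside a countable union of Lipschitz hypersurfaces.*

*Proof* In Proposition 10, $\partial_Th(x)$ is a translate of $\partial_Tf(x)$, so we may assume that $f$ satisfies (1). For $x\in\Sigma_m$, choose a vector $p_x$, an orthogonal projection $Q_x$ of rank $m$, and a rational $\alpha>0$ such that $p_x+Q_x(B(0;4\alpha))\subseteq\partial_Tf(x)$. By (1), there is a rational $\delta>0$ such that
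$$f(x+v)\ge f(x)+\langle p_x,v\rangle+4\alpha\|Q_xv\|-\alpha\|v\|\qquad\forall v\in B(0;\delta).\tag{20}$$
Split $\Sigma_m$ into countably many pieces on each of which $\alpha$ and $\delta$ are constant. After a further countable subdivision, each piece has diameter at most $\delta$, and its points satisfy $\|p_x-p_y\|\le\alpha$ and $\|Q_x-Q\|\le1/8$ for a fixed orthogonal projection $Q$ of rank $m$.

For $x$ and $y$ in the same piece, add (20) at $x$ with $v=y-x$ to (20) at $y$ with $v=x-y$. This gives $\|Q(y-x)\|\le\frac12\|y-x\|$. Hence the piece lies in the graph of a Lipschitz mapping over the kernel of $Q$. □
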